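\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\framed}[2]{\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{#1:} \textit{#2}}}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Stability of Cournot Networks with Fragmented Outsiders: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract} Lekeas studied $n$ symmetric agents in a linear Cournot market with differentiated goods. His main theorem says that, for substitutes, the core is non-empty when every deviating coalition expects the outsiders to form sufficiently many coalitions. We give a self-contained proof in which the worth of a coalition is written so that the theorem can be read from the sign of one sum. The same formula gives the exact number of coalitions needed, for substitutes and for complements with differentiation parameter $\gamma>-1/(n-1)$. Two other claims of the original paper are false: the explicit threshold proposed in its proof, and stability under all beliefs for complements. We give counterexamples and exact replacements for both.\\

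\noindent\textbf{Keywords} Core, Coalitional beliefs, Differentiated Cournot competition, Network stability

\section{Introduction}

A group of agents that leaves a cooperating network must compete with those it leaves behind. Its profit depends on how they regroup, so its decision rests on a belief about them. Lekeas \cite{Lekeas} examined this situation in a symmetric linear Cournot market whose goods are substitutes ($0<\gamma\le1$) or complements ($-1/(n-1)<\gamma<0$). In that market we consider the following

\framed{Basic Question}{Into how many coalitions must a group expect the outsiders to split, if it is to have nothing to gain by leaving?}

By the main theorem of \cite{Lekeas} we mean its Theorem 2. It states that for substitutes there is a threshold $j^*(n,s,\gamma)$ such that the core is non-empty whenever coalitions of size $s$ expect more than $j^*$ outside coalitions, of whatever sizes. Its proof adds that $j^*<n-s$, so that such beliefs exist. We prove both assertions in Theorem \ref{main}, for both signs of $\gamma$, and we find the best possible threshold in Proposition \ref{sharp}.

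Two further claims of \cite{Lekeas} cannot be proved, because they are false. The first is that a particular number $\zeta$, proposed in the proof of the main theorem, can serve as $j^*$. The second is Theorem 3 there, according to which the core is non-empty under all beliefs when the goods are complements. The Appendix refutes both, and our Theorem \ref{compl} determines exactly when the second holds. All our comments refer to the arXiv text.

The closest other work is by Stamatopoulos \cite{Stam}. For a class of aggregative games he shows that a coalition does not deviate if it expects at least $n-2s+1$ outside coalitions. The threshold in Theorem \ref{main} is the same, and we do not claim it as new. A known route to results of this kind is to show that members of larger coalitions earn less in equilibrium (condition P.2 of Yi \cite{Yi}), and then to use the efficiency of the grand coalition; see, for example, the proof of Proposition 1 in \cite{LS}. Our proof needs neither of these steps, nor the induction invoked in \cite{Lekeas}. We solve for the equilibrium through total output, a standard device \cite{Selten,SY}. One substitution then turns the no-deviation condition into
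\[
\sum_k \frac{s_k}{\lambda_k}\,(s_k-s)\le R,
\]
where the $s_k$ are the sizes of the outside coalitions and $\lambda_k,R>0$. This plainly holds when no $s_k$ exceeds $s$. Since the condition is exact, it also gives the sharp results.

Section 2 fixes the model and Section 3 computes the worth function. Section 4 proves the main theorem and then its refinements. Section 5 concludes.

\section{The model}

The agents are $N=\{1,\dots,n\}$, $n\ge2$. Cooperating agents are linked, so the grand coalition is the complete network. Agent $i$ produces $q_i\ge0$ at unit cost $c$ and sells at the price $a-q_i-\gamma\sum_{l\ne i}q_l$. We put $b=a-c>0$ and assume throughout, as in \cite{Lekeas}, that
\begin{equation}
-\frac1{n-1}<\gamma\le1,\qquad \gamma\ne0. \tag{$K$}
\end{equation}

Suppose that a coalition $S=S_0$ of size $s=s_0\ge1$ leaves, and that the outsiders form a partition $\cP_j=\{S_1,\dots,S_j\}$ of $N\setminus S$, with sizes $s_1,\dots,s_j$. The $j+1$ coalitions choose outputs simultaneously, each maximizing the total profit of its members. The equilibrium profit of $S$ is its \emph{worth} $v^{\cP_j}(S)$. The case $S=N$, $j=0$ defines $v(N)$.

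A \emph{system of beliefs} assigns a partition $\cP(S)$ of $N\setminus S$ to each non-empty $S\ne N$. Its \emph{core} consists of the divisions of $v(N)$ that give every such $S$ at least $v^{\cP(S)}(S)$. We say that $\cP_j$ \emph{deters} $S$ if
\[
v^{\cP_j}(S)/s\le v(N)/n .
\]
If every coalition is deterred by its belief, the equal division lies in the core. If, for some $s$, no coalition of size $s$ is deterred, the core is empty, because the $s$ worst paid agents receive at most $sv(N)/n$ in any division.

We write
\[
\sigma=1+\gamma(s-1),\quad \nu=1+\gamma(n-1),\quad \lambda(t)=2(1-\gamma)+\gamma t,\quad \lambda_k=\lambda(s_k).
\]
For $1\le t\le n$, condition $K$ gives $1+\gamma(t-1)>0$. Hence $\sigma,\nu>0$ and $\lambda(t)>1-\gamma\ge0$.

\section{The worth function}

We first derive the worth function. It agrees with Theorem 1 of \cite{Lekeas}; what matters is the form of the denominator.

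\begin{theorem}\label{worth}
Under condition $K$ an equilibrium exists, and in every equilibrium
\[
\frac{v^{\cP_j}(S)}{s}=\frac{\sigma b^2}{C^2},\quad\text{where}\quad
C=\sigma+\nu-\gamma^2D>0,\quad D=\sum_{k=1}^j\frac{s_k}{\lambda_k}(s_k-s).
\]
\end{theorem}

\noindent\textbf{Proof:} Let $Q$ be total output and $M=b-\gamma Q$. Agent $i$ earns $Mq_i-(1-\gamma)q_i^2$. Thus a coalition affects the others only through its total output, and does best to divide that total equally (for $\gamma=1$ the division is immaterial). So let each member of $S_k$ produce $y_k\ge0$.

Given the other outputs, the profit of such a member is a quadratic in $y_k$, with leading coefficient $-(1+\gamma(s_k-1))<0$ and derivative $M-\lambda_ky_k$. The equilibria are therefore the solutions of $\lambda_ky_k=\max(M,0)$, $0\le k\le j$. Here $M>0$, since otherwise $Q=0$ and $M=b>0$. Hence the equilibrium conditions are $y_k=y_0\lambda_0/\lambda_k>0$ and
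\[
b=\lambda_0y_0+\gamma Q=Cy_0,\qquad\text{where}\quad C=\lambda_0+\gamma\sum_{k=0}^j s_k\frac{\lambda_0}{\lambda_k}.
\]
They have exactly one solution, because $C>0$. This is clear for $\gamma>0$, and for $\gamma<0$ we have $C/\lambda_0>1+\gamma n/(1-\gamma)=\nu/(1-\gamma)>0$. Each member of $S$ earns $\lambda_0y_0^2-(1-\gamma)y_0^2=\sigma b^2/C^2$.

Finally, substituting $\lambda_0/\lambda_k=1-\gamma(s_k-s)/\lambda_k$ gives
\[
C=\lambda_0+\gamma n-\gamma^2D=\sigma+\nu-\gamma^2D. \tag*{$\Box$}
\]

\begin{corollary}\label{test}
Under condition $K$, the partition $\cP_j$ deters $S\ne N$ if and only if
\begin{equation}\label{crit}
D\le R,\qquad\text{where}\quad R=\left(\frac{n-s}{\sqrt\nu+\sqrt\sigma}\right)^2 .
\end{equation}
\end{corollary}

\noindent\textbf{Proof:} Taking $S=N$ in Theorem \ref{worth} gives $v(N)/n=b^2/(4\nu)$. So deterrence means $C\ge2\sqrt{\sigma\nu}$, that is, $\gamma^2D\le(\sqrt\nu-\sqrt\sigma)^2$. The right side equals $\gamma^2R$, since $\nu-\sigma=\gamma(n-s)$. \qed

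\framed{Answer 1}{A group can gain by leaving only if it expects to face a coalition larger than itself.}

\section{The core}

The main theorem now takes two lines.

\begin{theorem}\label{main}
Assume $\gamma\in(0,1]$ or, more generally, condition $K$. Let $j^*=n-2s$, which is less than $n-s$. Every $\cP_j$ with $j>j^*$ deters $S$. Hence the core is non-empty whenever each coalition $S\neq N$ expects more than $n-2|S|$ outside coalitions.
\end{theorem}

\noindent\textbf{Proof:} If $j>n-2s$, then $s_k\le n-s-(j-1)\le s$ for $1\le k\le j$. So $D\le0<R$, and Corollary \ref{test} applies. \qed

\framed{Answer 2}{The network is stable if every group of size $s$ expects more than $n-2s$ outside coalitions.}

This completes the proof of the main theorem. The rest of the section draws sharper conclusions from (\ref{crit}), beginning with the best threshold. The extremal partition below is the one named, for $0<\gamma<1$, in Proposition 1(ii) of \cite{Lekeas}.

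\begin{proposition}\label{sharp}
Assume condition $K$ and $1\le j\le n-s$. Put
\[
B=\frac{(2-\gamma)R+(s-1)(n-s)}{\lambda_0}>0,
\]
and let $d^*$ be the unique positive root of $p(d)=d^2+(1-\gamma B)d-(2-\gamma)B$. All partitions of the outsiders into $j$ coalitions deter $S$ if and only if
\[
j\ge n-s-d^* .
\]
\end{proposition}

\noindent\textbf{Proof:} Multiply the identity $(2-\gamma)(s_k-s)=\lambda_0(s_k-1)-(s-1)\lambda_k$ by $s_k/\lambda_k$ and sum over $1\le k\le j$. This turns (\ref{crit}) into
\[
\sum_{k=1}^j\frac{s_k}{\lambda_k}(s_k-1)\le B .
\]
The numbers $s_k-1\ge0$ add up to $d=n-s-j$, so $s_k\le d+1$. The function $t/\lambda(t)$ is non-decreasing on $[1,n]$, its derivative being $2(1-\gamma)/\lambda(t)^2$. Hence the sum is at most $d(d+1)/\lambda(d+1)$, with equality for the sizes $(d+1,1,\dots,1)$. All $\cP_j$ therefore deter $S$ exactly when $d(d+1)\le B(2-\gamma+\gamma d)$, that is, when $p(d)\le0$. As $p(0)<0$ and $d\ge0$, this means $d\le d^*$. \qed

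\medskip
The threshold is also sharp for the core. If $1\le j<n-s-d^*$ and all coalitions of size $s$ expect the sizes $(n-s-j+1,1,\dots,1)$, none of them is deterred, so the core is empty.

For $\gamma=1$ we have $p(d)=(d+1)(d-B)$ and $R=(\sqrt n-\sqrt s)^2$. The threshold is then $n-s-B=2(\sqrt{n/s}-1)$, which recovers Proposition 2 of \cite{Lekeas}.

\framed{Answer 3}{The number of outside coalitions rules out a gain, whatever their sizes, exactly when it is at least $n-s-d^*$.}

For complements, the correct form of Theorem 3 of \cite{Lekeas} is the following

\begin{theorem}\label{compl}
Let $-1/(n-1)<\gamma<0$. The core is non-empty for every system of beliefs if and only if
\begin{equation}\label{range}
\nu+2(n-2)\sqrt\nu\le3 .
\end{equation}
This always holds for $n\le3$. For each $n\ge4$ it fails when $\gamma$ is close enough to $0$.
\end{theorem}

\noindent\textbf{Proof:} By Proposition \ref{sharp}, all partitions deter $S$ if and only if the partition with $j=1$ does. For that partition (\ref{crit}) reads
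\[
(n-2s)(\sqrt\nu+\sqrt\sigma)^2\le(n-s)\,\lambda(n-s)=(n+s)\sigma+(n-3s)\nu .
\]
Expanding the square and dividing by $\sqrt{\sigma\nu}$, we get the equivalent condition
\begin{equation}\label{one}
2n\le \frac{3s\sqrt\sigma}{\sqrt\nu}+s\left(4-\sqrt{\nu/\sigma}\right).
\end{equation}
For $s=1$ we have $\sigma=1$, and (\ref{one}) is (\ref{range}). So if (\ref{range}) fails, the core is empty when every single agent expects the others to stay together.

Suppose that (\ref{range}) holds, and let $2\le s\le n-1$. Then $\nu<\sigma<1$, and condition $K$ gives $s\sqrt\sigma>s\sigma>s(n-s)/(n-1)\ge1$. The right side of (\ref{one}) thus exceeds $3/\sqrt\nu+6$, which exceeds its value at $s=1$. Hence (\ref{one}) holds for all $s<n$, and every belief deters.

The last two assertions follow because $\nu<1$, and $\nu\to1$ as $\gamma\to0$. \qed

\framed{Answer 4}{With complements, the network is stable under all beliefs exactly when one agent cannot gain by leaving while the others stay together.}

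\section{Conclusions}

In the symmetric linear Cournot market, under condition $K$, the identity $C=\sigma+\nu-\gamma^2D$ reduces deterrence to a comparison of coalition sizes. The main theorem of \cite{Lekeas} follows from the case $D\le0$. Bounding the same sum gives the best threshold on the number of outside coalitions. Evaluating it for a single outside coalition shows exactly when complements make the network stable under all beliefs.

\section*{Appendix}

We take $b=1$. The first two examples can be checked directly from the best replies, without the results above.

\medskip\noindent\textbf{Example 1 (the threshold $\zeta$).} The proof of Theorem 2 in \cite{Lekeas} proposes $j^*=\zeta$, where
\[
\zeta=\frac{2(\sqrt{\nu/\sigma}-1)}{1+(1-\gamma)/\sigma}.
\]
Let $n=3$ and $\gamma=1/2$. Then $\zeta\approx0.55$ for $s=1$ and $\zeta\approx0.23$ for $s=2$, so $j=1$ exceeds $\zeta$ for every coalition. When one agent faces the other two together, the best replies are $2y_0=1-y_1$ and $3y_1=1-y_0/2$. Thus $y_0=4/11$ and $y_1=3/11$. The single agent earns $16/121>1/8=v(N)/3$, so the core is empty under these beliefs. The argument in \cite{Lekeas} bounds $\sum_{k\ge1}\gamma s_k/\lambda_k$ from above by $j$, where a lower bound is needed.

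\medskip\noindent\textbf{Example 2 (complements).} Let $n=4$ and $\gamma=-1/6$, so that $K$ holds. When one agent faces the other three together, the best replies are $2y_0=1+y_1/2$ and $\frac43y_1=1+y_0/6$. Thus $y_0=22/31$ and $y_1=26/31$. The single agent earns $484/961>1/2=v(N)/4$. The core is therefore empty when every agent holds this belief, contrary to Theorem 3 of \cite{Lekeas}. The last steps of the proof there take a factor $\gamma$, rather than $|\gamma|$, out of $\sqrt{\sigma\nu}$.

\medskip\noindent\textbf{Example 3 (the exact threshold).} Figure 2 of \cite{Lekeas} takes $n=46$, $s=4$ and $\gamma=0.9$, for which $\zeta\approx4.57$. Proposition \ref{sharp} gives $n-s-d^*\approx5.38$. So six outside coalitions always deter $S$, while five need not: the sizes $(38,1,1,1,1)$ give $D\approx26.65$, against $R\approx25.21$.

\end{document}
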